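# A Sharp Smoothness Threshold for Efficiency in the Interval-Censored Partial Linear Cox Model with a Two-Layer Covariate Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theorems for the deep partial linear Cox model require the nonparametric component to be estimable faster than $n^{-1/4}$. We show that this condition does not make the information bound of a composite model attainable. We consider interval-censored data, a scalar coefficient, a known design with density bounded above and below, and a nondegenerate covariate effect $F(a(z_1,z_2),b(z_3))$ or $F(a(z_1,z_2),b(z_3,z_4))$ whose components have common Hölder smoothness $\alpha$. The $n^{-1/4}$ condition is then $\alpha>1$, and root-$n$ estimation is possible throughout this range. The local asymptotic minimax risk equals the information bound when $\alpha>(1+\sqrt3)/2$. When $1<\alpha<(1+\sqrt3)/2$, there are smooth designs for which it exceeds the bound by an arbitrarily large factor and every estimator is inefficient at some fixed parameter. With three nonlinear covariates we find the risk below the threshold exactly: it equals the bound for an unstructured effect. The threshold value itself is not covered.

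*Keywords:* composite function; information bound; interval-censoring; minimax lower bound; partial linear Cox model

## 1 Introduction

When subjects are examined only at occasional visits, the onset of a disease can be located only between two of them. Cox regression for such interval-censored data goes back to Finkelstein (1986). Efficient estimators under a linear covariate effect were given by Huang (1996) and by Zhang, Hua and Huang (2010).

Nonlinear effects of several covariates can be fitted by deep networks, which converge quickly when the effect is a composition of low-dimensional smooth functions (Schmidt-Hieber, 2020). Zhong, Mueller and Wang (2022) developed this approach for the partial linear Cox model under right censoring. Zhou, Zhang and Yu (2023) treated interval-censoring. They state a rate $\delta_n\log^2n$ for all parameters, and asymptotic normality at the information bound for the linear coefficient when $n\delta_n^4\to0$. Related results are due to Wu, Tong and Zhao (2024) and Du, Wu, Tong and Zhao (2024). The minimax lower bounds in this literature concern the rate for the nonlinear effect.

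These results do not settle how small the variance of an estimator of the coefficient can be. Structure in a nuisance function can lower the information bound, as Yu, Mammen and Park (2011) showed for additive functions. Compositions, however, do not form a linear space, and the inner function acts as a generated covariate (Mammen, Rothe and Schienle, 2016). Ritov and Bickel (1990) showed that information bounds can be unattainable, in examples where the root-$n$ rate itself fails. The lower bounds of Robins et al. (2009), Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) also concern rates. They give no obstruction to efficiency when the nuisance functions are estimable faster than $n^{-1/4}$.

In this paper we find such an obstruction and determine where it ends. We work with two-layer compositions of three or four covariates, a common smoothness $\alpha>1$ and a known design, under Conditions (A1)–(A4) below. Put
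$$\alpha_*=\frac{1+\sqrt3}{2}\approx1.366 .$$
First, for $\alpha<\alpha_*$ we prove a lower bound in which directions outside the tangent space count as nuisance directions. It can exceed the information bound by any factor, and it is exact for three covariates. Second, for $\alpha>\alpha_*$ a cubic bias correction attains the information bound in the local minimax sense, so the threshold is sharp. Third, the loss below the threshold occurs at fixed parameters, and so it also restricts pointwise limit theorems. We know of no earlier threshold of this kind for composite classes.

Section 2 gives the model and its scores. Section 3 states the conditions and the main results, and Section 4 shows how large the loss can be. Section 5 lists the remaining questions. All proofs are in the Supplementary Material that follows.

## 2 Model and Likelihood

Let $X$ be a scalar covariate and let $Z=(Z',Z'')\in[0,1]^2\times[0,1]^{r-2}$, where $r\in\{3,4\}$. Values of $Z$ are written $z=(x,y)$ with $x=(x_1,x_2)$. The failure time $T$ has conditional cumulative hazard
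$$\Lambda(t)\exp\{X\beta+g(Z)\},\qquad g(x,y)=F(a(x),b(y)).$$
The parameter is $\theta=(\beta,\Lambda,F,a,b)$. We do not centre $g$, since moving a constant between $g$ and $\log\Lambda$ changes neither $\beta$ nor the law of the data.

The examination times $U<V$ are independent of $T$ given $(X,Z)$. We observe $n$ independent copies of $D=(X,Z,U,V)$, $Y_1=1\{T\le U\}$ and $Y_2=1\{T\le V\}$. The law of $D$ is called the design. Put $G(\eta)=1-\exp(-e^\eta)$ and
$$\eta_1=\log\Lambda(U)+X\beta+g(Z),\qquad \eta_2=\log\Lambda(V)+X\beta+g(Z).$$
The log likelihood of one observation is
$$l=Y_1\log G(\eta_1)+(Y_2-Y_1)\log\{G(\eta_2)-G(\eta_1)\}+(1-Y_2)\log\{1-G(\eta_2)\}.$$

Let $\dot l[\dot\eta]$ be its derivative in a direction $\dot\eta=(\dot\eta_1(D),\dot\eta_2(D))$. Then $E(Y_k\dot l[\dot\eta]\mid D)=G'(\eta_k)\dot\eta_k$. With $L_k=e^{\eta_k}$,
$$E(\dot l[\dot\eta]^2\mid D)=\frac{(L_1\dot\eta_1)^2}{e^{L_1}-1}+\frac{e^{-L_1}(L_2\dot\eta_2-L_1\dot\eta_1)^2}{e^{L_2-L_1}-1}\asymp U\dot\eta_1^2+\dot\eta_2^2+\frac{U^2(\dot\eta_2-\dot\eta_1)^2}{V-U}.\tag{1}$$
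The comparison uses $L_1\asymp U$, $L_2\asymp1$ and $L_2-L_1\asymp V-U$, which hold under the conditions below. We write $\dot l(c,f,h)$ for the score in the direction
$$\dot\eta=\big(cX+f(U)+h(Z),\;cX+f(V)+h(Z)\big).\tag{2}$$
This score is bounded when $f$ is Lipschitz and $h$ is bounded.

## 3 Minimax risk and asymptotic properties

We use the usual Hölder norms, and "smooth" means infinitely differentiable.

**Condition (A1).** Fix $\alpha>1$, $\alpha_\Lambda\ge2$ and $M$. The space $\Theta$ consists of all $\theta$ such that:

- $|\beta|\le M$;
- $\Lambda(0)=0$, $\Lambda'\ge1/M$ and $\|\Lambda\|_{C^{\alpha_\Lambda}}\le M$;
- $|a|,|b|\le1$, and $a$, $b$ and $F:[-1,1]^2\to\mathbb R$ have $C^\alpha$ norm at most $M$.

**Condition (A2).** The point $\theta_0$ satisfies all these inequalities strictly.

**Condition (A3).** The design is known. It has a density $q$, bounded away from zero and infinity, with respect to a product probability $\mu$. Under $\mu$, $X$ is bounded and nondegenerate, and $Z,U,V$ are uniform on $[0,1]^r$, $[0,\tau_1]$ and $[\tau_1,\tau_2]$.

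**Condition (A4).** The derivatives $\partial g_0/\partial z_1$ and $\partial g_0/\partial z_3$ are positive on $[0,1]^r$.

After $g$ is centred and $M$ is enlarged, Conditions (C1)–(C6) of Zhou, Zhang and Yu (2023) hold. For $r=4$, our effects form their class with $\mathbf d=(4,2,1)$ and $\tilde{\mathbf d}=(2,2)$, with a fixed assignment of coordinates to the inner functions. Their rate is $\delta_n=n^{-\alpha/(2\alpha+2)}\vee n^{-\alpha_\Lambda/(2\alpha_\Lambda+1)}$, so $n\delta_n^4\to0$ is equivalent to $\alpha>1$.

We give $\Theta$ the uniform distance between components. It is compact and convex, and convergence in $\Theta$ implies convergence in $C^1$. Let
$$\Theta_\rho=\{\theta\in\Theta:|\beta-\beta_0|+\|\Lambda-\Lambda_0\|_\infty+\|g-g_0\|_\infty\le\rho\}.$$
The lower local asymptotic minimax risk is
$$\underline R=\lim_{\rho\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat\beta_n}\ \sup_{\theta\in\Theta_\rho}nE_\theta(\hat\beta_n-\beta)^2 ,$$
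and $\overline R$ is defined with $\limsup$. Estimators may depend on $\theta_0$, but $\rho$ stays fixed as $n$ grows.

For a subspace $\mathcal S$ of $L_2=L_2([0,1]^r)$, define
$$I(\mathcal S)=\inf\{E_{\theta_0}\dot l(1,f,h)^2: f\text{ smooth},\ h\in\mathcal S\}.$$
Write $\partial_jF_0$ for $\partial_jF_0(a_0(x),b_0(y))$. With $k,u,v$ ranging over smooth functions, let
$$\begin{aligned}\mathcal T&=\text{closure of }\{k(a_0(x),b_0(y))+\partial_1F_0\,u(x)+\partial_2F_0\,v(y)\},\\ \mathcal T^+&=\text{closure of }\{k(x,b_0(y))+\partial_2F_0\,v(y)\}.\end{aligned}$$
Then $\mathcal T\subset\mathcal T^+\subset L_2$, and (1) gives $I(L_2)>0$.

**Proposition 1 (Information bound).** *Under (A1)–(A4), for every $\alpha>1$, the tangent space at $\theta_0$ is the closure of $\{\dot l(c,f,h):c\in\mathbb R,\ f\text{ smooth},\ h\in\mathcal T\}$. The semiparametric variance bound for $\beta$ is $1/I(\mathcal T)$.*

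**Theorem 1 (Lower bound).** *Suppose (A1)–(A3) hold and $1<\alpha<\alpha_*$. Then*
$$\underline R\ge1/I(\mathcal T^+).$$
*Moreover, for each $R_0<1/I(\mathcal T^+)$ there is $K_0<\infty$ with the following property. For any sequence of estimators, every neighbourhood of $\theta_0$ contains a fixed $\theta$ satisfying (A2) such that*
$$\limsup_{n\to\infty}E_\theta\min\{n(\hat\beta_n-\beta)^2,K_0\}>R_0.$$

**Theorem 2 (Attainability).** *Under (A1)–(A3), $\overline R\le1/I(L_2)$ for every $\alpha>1$. If also (A4) holds and $\alpha>\alpha_*$, then $\underline R=\overline R=1/I(\mathcal T)$.*

When $r=3$, (A4) makes $b_0$ injective, so $\mathcal T^+=L_2$. The two theorems then match.

**Corollary 1 (Exact risk).** *Under (A1)–(A4) with $r=3$,*
$$\underline R=\overline R=\begin{cases}1/I(L_2),&1<\alpha<\alpha_*,\\ 1/I(\mathcal T),&\alpha>\alpha_*.\end{cases}$$

Thus, for $r=3$ and $\alpha<\alpha_*$, knowing that $g$ is a composition lowers the information bound but not the attainable variance.

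The threshold can be explained as follows. Add to $a$ and to $F$ ripples of frequency $\lambda$ and height $\lambda^{-\alpha}$, aligned with the level sets of $a$. Composing the two ripples produces a non-oscillating term of size $\lambda^{1-2\alpha}$ that need not lie in $\mathcal T$. The ripples themselves can be hidden when their wavelength is smaller than $\delta_n$, the accuracy with which the level sets can be located. The hidden term matters if $\delta_n^{2\alpha-1}\gg n^{-1/2}$, that is, if $2\alpha^2-2\alpha-1<0$.

## 4 Example

Let $\theta_0$ satisfy (A2) and (A4). Choose a smooth $\chi$, compactly supported in $(0,1)^2$, such that $\{\chi,a_0\}:=\partial_1\chi\,\partial_2a_0-\partial_2\chi\,\partial_1a_0$ is not identically zero. Put
$$\kappa_0=b_0-\textstyle\int b_0,\qquad \mathcal E=\{(x,y):\{\chi,a_0\}(x)\,\kappa_0(y)>0\}.$$
Take $Z,U,V$ independent and uniform. Let $X$ be binary with $P(X=1\mid Z,U,V)=\pi(Z)$, where $\pi:[0,1]^r\to(0,1)$ is smooth and $\int|\pi-1_{\mathcal E}|\le\epsilon$. This design satisfies (A3). Write $I_\theta$ for the information $I(\mathcal T)$ computed at $\theta$.

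**Theorem 3 (Size of the loss).** *Fix $C>1$. If $\epsilon$ is small enough, then $I_\theta\ge C\,I(\mathcal T^+)$ for all $\theta$ near $\theta_0$. If also $1<\alpha<\alpha_*$, then $\underline R\ge C/I(\mathcal T)$, and no sequence of estimators satisfies*
$$\sqrt n(\hat\beta_n-\beta)\rightsquigarrow N(0,1/I_\theta)$$
*at every $\theta$ that satisfies (A2) and (A4).*

The efficiency theorem of Zhou, Zhang and Yu (2023) can be read in two ways. If its information is that of the composite model, then for $1<\alpha<\alpha_*$ no estimator achieves its conclusion in general. If its information is $I(L_2)$, then for $r=3$ its variance is locally minimax below $\alpha_*$. Above $\alpha_*$, that variance can be reduced by an arbitrarily large factor for the known designs just constructed.

## 5 Conclusion

For the two-layer effects studied here, the condition $n\delta_n^4\to0$ gives root-$n$ estimation but not efficiency. The threshold for efficiency under all designs satisfying (A3) is $(1+\sqrt3)/2$.

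The lower bounds remain valid if the design is unknown or the class is enlarged. The upper bounds use the known design and the known assignment of coordinates. We have not determined the risk at $\alpha=\alpha_*$, or its exact value below the threshold when $r=4$. Unequal smoothness indices and deeper compositions also remain open.

## Supplementary Material

An event is called *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Constants do not depend on $n$ and are uniform over the parameters under discussion.

### S1 Proof of Theorem 1

Producing a slowly varying term from two fast oscillations is the corrugation idea of Nash (1954). We randomize their phase by sums of uniform variables, a device known from dithered quantization (Gray and Stockham, 1993).

Fix smooth functions $f$, $v$ and $\chi_l,\kappa_l$ for $1\le l\le l_0$. Set
$$H_\theta=\sum_l\chi_l(x)\kappa_l(b(y))+\partial_2F(a,b)\,v(y),\qquad \mathcal J(\theta)=E_\theta\dot l(1,f,H_\theta)^2,$$
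with the score evaluated at $\theta$. By bounded convergence, $\mathcal J$ is continuous on $\Theta$.

**Lemma 1.** *Let $1<\alpha<\alpha_*$, and let $\theta_1$ satisfy (A2) with $F_1,a_1,b_1$ smooth. For every neighbourhood $\mathcal U$ of $\theta_1$ and every $t_0>0$,*
$$\liminf_n\ \inf_{\hat\beta_n}\ \sup_{\theta\in\mathcal U}E_\theta\min\{n(\hat\beta_n-\beta)^2,4t_0^2\}\ge\{\mathcal J(\theta_1)+\pi^2/t_0^2\}^{-1}.$$

*Proof. Step 1: scales.* Since $\alpha<\alpha_*$, we can choose
$$\frac{\alpha}{2\alpha+2}<\gamma<\frac1{4\alpha-2},\qquad \frac12-\gamma<\gamma'<\frac\gamma\alpha .$$
Put $\lambda=n^\gamma$, $\ell=1/\lceil n^{\gamma'}\rceil$ and $m=n\ell^2$, and define $\varepsilon>0$ by $\lambda\varepsilon^2=n^{-1/2}$. Each of
$$\varepsilon\lambda^\alpha,\qquad (\lambda\ell^\alpha)^{-1},\qquad 1/m,\qquad \varrho:=\sqrt m/\lambda$$
tends to zero as a power of $n$.

*Step 2: the prior.* Divide $[0,1]^2$ into square cells of side $\ell$. For cell $j$, let $\varphi_j$ be a rescaled copy of a fixed smooth bump, equal to one on the cell and supported in the concentric open square of side $2\ell$. The cells split into four colour classes, and within each class the supports are disjoint.

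Let the $\zeta_j$ be independent, each a sum of $k_0$ independent uniform variables on $[0,2\pi]$. The integer $k_0$ is fixed in Step 5. For integers $l\ne0$ and $0\le k<k_0$,
$$E(\zeta_j^k e^{\mathrm il\zeta_j})=0,\tag{3}$$
because each monomial in the expansion of $\zeta_j^k$ omits one of the summands.

Define
$$\Pi_1(x,\vartheta)=\sum_l\chi_l(x)\cos l\vartheta,\qquad \Pi_2(s',\vartheta)=\sum_l\frac2l\,\kappa_l(s')\sin l\vartheta,$$
$$a^\circ=a_1+\lambda^{-1}\sum_j\zeta_j\varphi_j,\qquad a^*=a^\circ+\varepsilon\Pi_1(x,\lambda a^\circ).$$
For $|t|\le t_0$, consider the parameter with inner function $a^*$ and
$$F^t(s,s')=F_1(s,s')+t\varepsilon\Pi_2(s',\lambda s),\qquad b^t=b_1+\frac{tv}{\sqrt n},\qquad \beta^t=\beta_1+\frac t{\sqrt n},\qquad \Lambda^t=\Lambda_1e^{tf/\sqrt n}.$$
Interpolation between first and second derivatives gives $\|a^\circ-a_1\|_{C^\alpha}\lesssim(\lambda\ell^\alpha)^{-1}$. Since $1/\ell\le\lambda$, it also shows that both ripples have $C^\alpha$ norm $O(\varepsilon\lambda^\alpha)$. These parameters therefore belong to $\Theta$ for large $n$, and they tend to $\theta_1$ uniformly in $t$ and $\zeta$.

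*Step 3: the score.* Put $\vartheta=\lambda a^\circ(x)$ and $g^t=F^t(a^*,b^t)$. Then
$$\partial_tg^t=\varepsilon\Pi_2\big(b^t,\vartheta+\lambda\varepsilon\Pi_1(x,\vartheta)\big)+n^{-1/2}\partial_2F^t(a^*,b^t)\,v .$$
The first term equals $\varepsilon\Pi_2+n^{-1/2}\Pi_1\partial_\vartheta\Pi_2+O(n^{-1/2}\lambda\varepsilon)$. The constant Fourier coefficient of $\Pi_1\partial_\vartheta\Pi_2$ is $\sum_l\chi_l\kappa_l(b^t)$. Hence, uniformly,
$$\partial_tg^t=n^{-1/2}\{H_{\theta_1}+o(1)\}+\varepsilon\sum_{0<|l|\le2l_0}d_l(z)e^{\mathrm il\vartheta},\tag{4}$$
where the $d_l$ are bounded and do not depend on $\zeta$.

Given $\zeta$, the score of the sample for $t$ is thus $S^{(1)}+S^{(2)}$, where $S^{(2)}$ comes from the last sum in (4). The remaining part $S^{(1)}$ is a sum of conditionally independent centred terms, and $E(S^{(1)})^2\to\mathcal J(\theta_1)$ uniformly in $t$.

When $\zeta$ is integrated out, the score becomes $E(S^{(1)}+S^{(2)}\mid\text{data})$. We shall prove that, uniformly in $t$,
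$$E\{E(S^{(2)}\mid\text{data})^2\}\to0.\tag{5}$$

*Step 4: reduction to one cell.* Write $S^{(2)}=\sum_jS_j$, where $S_j$ collects the observations with $Z'$ in cell $j$. It suffices to treat one colour class. By Jensen's inequality we may condition also on the $\zeta$'s of the other colours.

Condition on $D_1,\dots,D_n$ as well. With overwhelming probability each support contains $O(m)$ observations. The complementary event is negligible because $\sum_j|S_j|\lesssim n$.

Let block $j$ consist of $\zeta_j$ and the outcomes of the observations in the support of $\varphi_j$. Within the colour class the blocks are conditionally independent, and independent of all other outcomes. Each $S_j$ is a centred function of its block. The posterior means of the $S_j$ are therefore independent and centred, so their second moments add.

*Step 5: one cell.* Write $\zeta=\zeta_j$. Let $\mathcal L(\mathbf g)$ be the probability mass function of the outcomes $o$ in the block, when $\mathbf g$ is the vector of their nonlinear effects. The true vector is $\mathbf g(\zeta)=(g^t(Z_i))_i$. Put
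$$\bar{\mathcal L}=E_\zeta\mathcal L(\mathbf g(\zeta)),\qquad \|\Phi\|_*^2=\sum_o|\Phi(o)|^2/\bar{\mathcal L}(o).$$
On the cell, $\vartheta-\zeta$ does not depend on $\zeta$. So the second moment of the posterior mean of $S_j$ is $\|\mathcal M\|_*^2$, where
$$\mathcal M=\varepsilon\sum_{0<|l|\le 2l_0}E_\zeta\big\{e^{\mathrm il\zeta}\,\partial\mathcal L(\mathbf g(\zeta))[\mathbf d_l]\big\}$$
and the vectors $\mathbf d_l$ have bounded entries that do not depend on $\zeta$.

Let $\mathbf g^\circ(\zeta)$ have entries $F_1(a^\circ(Z_i'),b^t(Z_i''))$. In maximum norm, $\mathbf g-\mathbf g^\circ=O(\varepsilon)$, and the $k$th derivative of $\mathbf g^\circ$ in $\zeta$ is $O(\lambda^{-k})$. All values of $\mathbf g(\zeta)$ and $\mathbf g^\circ(\zeta)$ lie within $O(1/\lambda)=o(m^{-1/2})$ of $\mathbf g^\circ(0)$.

Each one-subject probability $p_i(o;w)$ is entire in the effect $w$, and the three probabilities sum to one. For bounded real $w'$ and complex $w$ near it,
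$$|p_i(o;w)-p_i(o;w')|\lesssim p_i(o;w')\,|w-w'|.$$
Indeed, $p_i$ is either the survival probability at $V$ or an integral of the density of $T$. Both the survival probability and the density are bounded below at $w'$ and have bounded $w$-derivatives.

It follows that, for complex $\mathbf g$ within $m^{-1/2}$ of $\mathbf g^\circ(0)$,
$$\|\mathcal L(\mathbf g)\|_*^2\le E_\zeta\sum_o\frac{|\mathcal L(\mathbf g)|^2}{\mathcal L(\mathbf g(\zeta))}=E_\zeta\prod_i\Big\{1+\sum_o\frac{|p_i(o;g_i)-p_i(o;g_i(\zeta))|^2}{p_i(o;g_i(\zeta))}\Big\}\le\Big(1+\frac Cm\Big)^{Cm}\lesssim1.$$
The first inequality is Jensen's. On the polydisc of half that radius, Cauchy's estimates give
$$\|\partial^k\mathcal L(\mathbf g)[\mathbf u_1,\dots,\mathbf u_k]\|_*\le C_k\prod_{i\le k}\big(\sqrt m\,\|\mathbf u_i\|_\infty\big).\tag{6}$$

By (6) with $k=2$, replacing $\mathbf g(\zeta)$ by $\mathbf g^\circ(\zeta)$ changes $\mathcal M$ by $O(\varepsilon^2m)$ in norm. By (6) and the chain rule, the $k_0$th derivative of $\zeta\mapsto\partial\mathcal L(\mathbf g^\circ(\zeta))[\mathbf d_l]$ has norm $O(\sqrt m\,\varrho^{k_0})$. Its Taylor polynomial of degree $k_0-1$ contributes nothing to $\mathcal M$, by (3). Thus
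$$\|\mathcal M\|_*\lesssim\varepsilon^2m+\varepsilon\sqrt m\,\varrho^{k_0}.$$
Summing the squares over the $n/m$ cells gives a bound of order
$$n\varepsilon^4m+n\varepsilon^2\varrho^{2k_0}=\varrho^2+n\varepsilon^2\varrho^{2k_0}.$$
This tends to zero for a sufficiently large fixed $k_0$, which proves (5).

*Step 6: conclusion.* The mixture over $\zeta$ is a smooth one-parameter family whose Fisher information is at most $\mathcal J(\theta_1)+o(1)$, uniformly in $t$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average Fisher information and the prior information. Use the prior density $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$, whose information is $\pi^2/t_0^2$.

Apply the inequality to $\sqrt n(\hat\beta_n-\beta_1)$ clipped to $[-t_0,t_0]$. Its squared error for $t$ is at most $\min\{n(\hat\beta_n-\beta^t)^2,4t_0^2\}$. ∎

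*Proof of Theorem 1.* Points $\theta_1$ as in Lemma 1 are dense in $\Theta$. To see this, move a given point slightly towards $\theta_0$. Then precompose $F,a,b$ with slight contractions of their domains and mollify them, which does not increase their norms.

Let $\theta_1\to\theta_0$ and $t_0\to\infty$ in Lemma 1. This gives $\underline R\ge1/\mathcal J(\theta_0)$. The functions $H_{\theta_0}$ are dense in $\mathcal T^+$, so the first claim follows.

For the second claim, fix $R_1$ with $R_0<R_1<1/I(\mathcal T^+)$. Replace $M$ by a slightly smaller number for which (A2) still holds. Choose the directions, $t_0$ and a small open ball $\mathcal B$ about $\theta_0$ so that $\{\mathcal J+\pi^2/t_0^2\}^{-1}>R_1$ on $\mathcal B$. Every point of $\mathcal B$ satisfies (A2) for the original $M$. Put $K_0=4t_0^2$.

Suppose the claim fails at every point of $\mathcal B$. Then $\mathcal B$ is covered by the relatively closed sets
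$$\{\theta\in\mathcal B:E_\theta\min\{n(\hat\beta_n-\beta)^2,K_0\}\le R_1\text{ for all }n\ge N\},\qquad N\ge1 .$$
By Baire's theorem one of them contains a nonempty open set. That set contains a point $\theta_1$, which contradicts Lemma 1. ∎

### S2 Two bounds for oscillating integrals

In S2 and S3 we take $1<\alpha<3/2$ and put $\sigma=\alpha-1$. Let $K$ be a smooth, even, compactly supported kernel with integral one and second moment zero, and let $K_\ell=\ell^{-1}K(\cdot/\ell)$.

**Lemma 2.** *Let $u\in C^\sigma(\mathbb R)$ be supported in a fixed compact interval. Suppose $|p|\le N\ell$ and $|p'|\le N$ on a fixed neighbourhood of that interval, with $\ell\le1$. Then $|\int p'u|\lesssim N\ell^\sigma\|u\|_{C^\sigma}$.*

*Proof.* We may assume that $\ell$ is small. Write $\int p'u=\int p'(u-K_\ell*u)-\int p\,(K_\ell*u)'$. Now use $|u-K_\ell*u|\lesssim\ell^\sigma\|u\|_{C^\sigma}$ and $|(K_\ell*u)'|\lesssim\ell^{\sigma-1}\|u\|_{C^\sigma}$. ∎

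For $\delta\to0$, call a function $e$ *small* if $\|e\|_\infty\lesssim\delta$ and $\|e\|_{C^\alpha}\lesssim1$. Put $\delta_1=\delta^{1-1/\alpha}$. Interpolation gives $\|e'\|_\infty\lesssim\delta_1$ and $\|e\|_{C^\sigma}\lesssim\delta/\delta_1$. Consequently small functions satisfy
$$\|e_1e_2'\|_{C^\sigma}\lesssim\delta,\qquad \|e_0e_1e_2'\|_{C^\sigma}\lesssim\delta^2.\tag{7}$$

**Lemma 3.** *Let $w$ be a fixed smooth function of compact support, let $\|\phi\|_{C^\alpha}\lesssim1$, and let $e_0,e_1,e_2$ be small. Then*
$$\Big|\int\{\phi'(s+e_0(s))-\phi'(s)\}\,w\,e_1e_2'\,ds\Big|\lesssim\delta^{2\alpha-1}.$$

*Proof.* Extend $\phi$ to $\mathbb R$ with comparable norm. Write $\phi=\sum_\ell\phi_\ell$ over $\ell=1,\frac12,\frac14,\dots$, where $\phi_1=K_1*\phi$ and $\phi_\ell=(K_\ell-K_{2\ell})*\phi$ for $\ell<1$. Then $\|\phi_\ell^{(i)}\|_\infty\lesssim\ell^{\alpha-i}$ for $i=0,1,2$.

For $t\in[0,1]$ and $i=1,2$, apply Lemma 2 to $p=\phi_\ell^{(i-1)}(s+te_0)$ and the weight $u/(1+te_0')$. This gives
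$$\Big|\int\phi_\ell^{(i)}(s+te_0)\,u\,ds\Big|\lesssim\ell^{2\alpha-1-i}\|u\|_{C^\sigma}.$$
With $i=1$ and (7), the contribution of $\phi_\ell$ is $O(\ell^{2\alpha-2}\delta)$. Writing the increment as $e_0\int_0^1\phi_\ell''(s+te_0)\,dt$ shows that it is also $O(\ell^{2\alpha-3}\delta^2)$. Sum the first bound over $\ell\le\delta$ and the second over $\ell>\delta$. ∎

### S3 Two families of estimable functionals

Say that a bounded function $\psi$ of one observation *represents* a functional $\Psi$ if there are statistics $\hat\Psi_n$ with
$$\lim_{\rho\downarrow0}\limsup_n\sup_{\theta\in\Theta_\rho}nE_\theta\{\hat\Psi_n-\Psi(\theta)-(\mathbb P_n-P_\theta)\psi\}^2=0,$$
where $\mathbb P_n$ is the empirical measure. This relation is linear in $(\psi,\Psi)$.

Auxiliary estimates will use disjoint subsamples of size $n'=\lfloor n/\log n\rfloor$. The remaining $n-o(n)$ observations form the main sample. Every statistic below is bounded by a power of $n$, so we may work on overwhelming events.

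**Lemma 4.** *Let $\omega=(\omega_1(D),\omega_2(D))$ be bounded, with $\omega_1=0$ for $U$ near zero. Then $\Psi_\omega=\int\omega\cdot\eta\,d\mu$ is represented by*
$$\psi_\omega=\sum_{k=1}^2\frac{\omega_k\{Y_k-G(\eta_k)\}}{q\,G'(\eta_k)}\bigg|_{\theta=\theta_0},$$
*and $E_{\theta_0}(\psi_\omega\dot l[\dot\eta])=\int\omega\cdot\dot\eta\,d\mu$.*

*Proof.* The regression functions $G(\eta_k)$ are Lipschitz in $\theta$, and $\Theta$ has an $\epsilon$-net of log-cardinality $O(\epsilon^{-2/\alpha})$. On a subsample, fit $(Y_1,Y_2)$ by least squares over such a net with $\epsilon=n^{-\alpha/(2\alpha+2)}$. Bernstein's inequality and a union bound give, with overwhelming probability,
$$\|G(\hat\eta)-G(\eta)\|_2^2\lesssim n^{-\alpha/(\alpha+1)}\log n=o(n^{-1/2}).$$
Add to $\int\omega\cdot\hat\eta\,d\mu$ the main-sample mean of $\psi_\omega$ evaluated at $\hat\eta$. Since $\eta_k$ and $\hat\eta_k$ are bounded where $\omega_k\ne0$, Taylor's formula bounds the conditional bias by a multiple of the last display. The summand tends to $\psi_\omega$ in $L_2$ as $n\to\infty$ and $\rho\to0$. The inner product follows from $E(Y_k\dot l[\dot\eta]\mid D)=G'(\eta_k)\dot\eta_k$. ∎

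The second family uses the composition. Assume (A4). For a bounded function $\kappa(y)$ put
$$\Gamma(t)=\int G(\log\Lambda(V)+X\beta+t)\,d\mu,\qquad \Phi_\kappa(s)=\int\kappa(y)\,\Gamma(F(s,b(y)))\,dy,$$
$$A=\Phi_1\circ a,\qquad B=\Phi_\kappa\circ a,\qquad \xi=Y_2/q(D).$$
For every bounded $\varphi$,
$$E_\theta\{\xi\varphi(Z')\}=\int A\varphi,\qquad E_\theta\{\kappa(Z'')\xi\varphi(Z')\}=\int B\varphi.\tag{8}$$

The functions $A$ and $B$ are bounded in $C^\alpha$. On $\Theta_\rho$ they therefore approach $A_0$ and $B_0$ in $C^1$ as $\rho\to0$. By (A4), $\partial_1A$ is bounded below for small $\rho$, and hence so is $|\Phi_1'|$ on the range of $a$. Thus
$$B=\phi\circ A,\qquad\|\phi\|_{C^\alpha}\lesssim1 .$$
Let $\Omega$ be the image of $(0,1)^2$ under $x\mapsto(A_0(x),x_2)$.

**Lemma 5.** *Let $\alpha_*<\alpha<3/2$. Let $J_1\times J\subset\Omega$ be a compact rectangle, and let $w$ be smooth and supported in the interior of $J_1$. Then $\int w\phi$ is represented by*
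$$\psi_{\kappa,w,J}=\frac{1_J(Z_2)}{|J|}\,w(A_0)\,\partial_1A_0\,\{\kappa(Z'')-\phi_0'(A_0)\}\,\xi,$$
*where $A_0$ and $\partial_1A_0$ are evaluated at $Z'$.*

The proof reduces the bias to a cubic functional and then estimates it from independent subsamples. The second step follows the approach to polynomial functionals of Bickel and Ritov (1988) and Kerkyacharian and Picard (1996).

*Proof. Step 1: estimated coordinates.* Choose $\delta=n^{-\gamma}$ with
$$\frac1{4\alpha-2}<\gamma<\frac\alpha{2\alpha+2}.$$
Then $1/4<\gamma<3/10$ and $\delta^2\le\delta^{2\alpha-1}=o(n^{-1/2})$.

Using (8) on one subsample, estimate the projections of $A$ and $B$ on piecewise linear functions over squares of side about $\delta^{1/\alpha}$. By Bernstein's inequality the uniform errors are $O(\delta)$ with overwhelming probability. Replace the estimates by the nearest points $\hat A,\hat B$ of a uniform $\delta$-net of a fixed $C^\alpha$ ball containing $A$ and $B$. Then $\hat A-A$ and $\hat B-B$ are small. We condition on this subsample.

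For small $\rho$ and large $n$, $(s,x_2)=(\hat A(x),x_2)$ is a change of coordinates with uniform $C^\alpha$ bounds in both directions. Its image covers a fixed neighbourhood of $J_1\times J$. If these properties fail, the estimator is set to zero.

We work in these coordinates. A prime denotes $\partial_s$, a bar denotes the average over $x_2\in J$, and $\tilde u=u-\bar u$. Write $A=s+e$, so that $e$ is small and $B=\phi(s+e)$.

Let $\hat\phi$ be one section $s\mapsto\hat B(s,x_2)$ convolved with $K_\delta$. Then $\hat\phi-\phi$ and $k:=B-\hat\phi(s)$ are small, and $|\hat\phi''|\lesssim1/\delta$.

*Step 2: the linear term.* Let $W'=w$. For each $x_2$, substitution and integration by parts give
$$\int w\phi=\int B\,\{W(s+e)\}'=\int wB-\int B'\{W(s+e)-W(s)\}=\int w\,(B-eB')+O\Big(\int e^2\Big).\tag{9}$$
Averaging over $J$,
$$\int w\phi=\int w\,(\bar B-\hat\phi'\bar e)-N+O(\delta^2),\qquad N=\int w\,\overline{ek'}.$$
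By (8), the first integral on the right equals $P_\theta\hat\psi+\int s\,w\hat\phi'\,ds$. Here $\hat\psi$ is $\psi_{\kappa,w,J}$ with $(\hat A,\hat\phi)$ in place of $(A_0,\phi_0)$. We estimate $P_\theta\hat\psi$ by the main-sample mean.

Since $\phi'(A)=\partial_1B/\partial_1A$, the function $\hat\psi$ tends uniformly to $\psi_{\kappa,w,J}$ as $n\to\infty$ and $\rho\to0$. It remains to estimate $N$ with mean squared error $o(1/n)$.

*Step 3: reduction to a cubic functional.* We have $N=\int w\,\bar e\,\bar k'+\int w\,\overline{\tilde ek'}$. In the second term, any function of $s$ alone can be added to $k$. So we may replace $k$ by
$$\phi(s+e)-\phi(s+\bar e)=\tilde e\int_0^1\phi'(s+\bar e+t\tilde e)\,dt.$$
Integrate by parts. The term containing $w'$ is $O(\delta^2)$, and Lemma 3 applies to the other term. With $\nu=\overline{\tilde e^{\,2}}$, we obtain
$$\int w\,\overline{\tilde ek'}=-\frac12\int w\,\phi'(s)\,\nu'+O(\delta^{2\alpha-1}).$$

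By Lemma 3 again, $\phi'(s)$ may be replaced here by $\overline{\phi'(s+e)}$. Since $B'=\phi'(s+e)(1+e')$,
$$m:=\hat\phi'+\bar k'-\hat\phi'\bar e'=\overline{\phi'(s+e)}+\overline{\{\phi'(s+e)-\hat\phi'\}e'}=\overline{\phi'(s+e)}+O(\delta_1^2).$$
Also $|\nu'|\lesssim\delta\delta_1$, and $\delta\delta_1^3=\delta^{4-3/\alpha}\le\delta^{2\alpha-1}$ for $1\le\alpha\le3/2$. Therefore
$$N=\mathcal N(\bar e,\nu)+O(\delta^{2\alpha-1}),\qquad \mathcal N(p,u)=\int w\,\Big(p\,\bar k'-\frac12\,m\,u'\Big).\tag{10}$$
Both $\bar k'$ and $m$ are bounded in $C^\sigma$.

*Step 4: estimators of $\bar e$ and $\nu$.* Take three further subsamples, indexed by $j=1,2,3$. For a bounded test function $\Xi(s,x_2)$ supported near the rectangle, let
$$\hat e_j(\Xi)=\frac1{n'}\sum_i\xi_i\,\partial_1\hat A(Z_i')\,\Xi(\hat A(Z_i'),Z_{i2})-\iint s\,\Xi .$$
By (8) this is unbiased for $\iint e\,\Xi$, with variance $O(\|\Xi\|_2^2/n')$. Define $\hat k_j$ in the same way, with $\kappa(Z_i'')\xi_i$ and $\hat\phi(s)$ in place of $\xi_i$ and $s$. From now on we omit powers of $\log n$, since every final bound has a power of $n$ to spare.

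Let $\ell=n^{-1/4}$, let $\mathsf K$ denote convolution with $K_\ell\otimes K_\ell$, and put $e^*=\mathsf K\hat e_1$. For a function $\varphi(s)$, define
$$\check\nu(\varphi)=\hat e_2(2\Xi-\mathsf K\Xi),\qquad \Xi=\varphi\,\widetilde{e^*}\,1_J/|J|.$$
Then
$$E\check\nu(\varphi)=\int\varphi\,(\nu-\nu_1),\qquad \nu_1=\overline{\big(\widetilde{e-\mathsf Ke}\big)^2}.$$

Given the first of these subsamples, the variance of $\check\nu(\varphi)$ is $O(\|\Xi\|_2^2/n)$. Pointwise, $E(e^*)^2\lesssim\delta^2+(n\ell^2)^{-1}\lesssim n^{-1/2}$. The conditional mean of $\check\nu(\varphi)$ is $\hat e_1$ applied to a test function of norm $O(\delta\|\varphi\|_2)$. Hence
$$\operatorname{Var}\check\nu(\varphi)\lesssim n^{-3/2}\|\varphi\|_2^2.\tag{11}$$
Our estimators of $\bar e$ and $\nu$ are
$$\hat p(s)=\hat e_1\big(K_\delta(s-\cdot)\,1_J/|J|\big),\qquad \hat\nu(s)=\check\nu\big(K_\delta(s-\cdot)\big).$$

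*Step 5: bias.* We have $E\hat p=K_\delta*\bar e$ and $E\hat\nu=K_\delta*(\nu-\nu_1)$. By (7), $\|\nu\|_{C^\alpha}\lesssim\delta$. An antiderivative of $\bar e$ is bounded in $C^{\alpha+1}$.

If $u$ is either $\nu$ or that antiderivative, then $u-K_\delta*u=O(\delta^{\alpha+1})$ and its derivative is $O(\delta^\alpha)$. By Lemma 2, each contributes $O(\delta^{2\alpha-1})$ to the bias of $\mathcal N(\hat p,\hat\nu)$.

Further, $|\nu_1|\lesssim\ell^{2\alpha}$ and $|\nu_1'|\lesssim\ell^{2\alpha-1}$. By Lemma 2, $K_\delta*\nu_1$ contributes $O(\ell^{3\alpha-2})$. This is $o(n^{-1/2})$ because $\alpha>4/3$.

*Step 6: variance.* We have $|\bar k'|\lesssim\delta_1$ and $|(K_\delta*(wm))'|\lesssim\delta^{\alpha-2}$. With (11), this gives
$$n\operatorname{Var}\mathcal N(\hat p,\hat\nu)\lesssim\delta_1^2+\delta^{2\alpha-4}n^{-1/2}.$$
Integration by parts shows that
$$\mathcal N(\hat p,\hat\nu)=-\frac12\int w\hat\phi'\hat\nu'-\int\bar k\,\Big(w\hat p-\frac12w\hat\nu'\Big)'-\frac12\int\bar e\,(w\hat\phi'\hat\nu')'.$$
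The first term is known, and we estimate the other two without bias by $\hat k_3$ and $\hat e_3$. The added mean squared error, multiplied by $n$, is at most a constant times
$$E\big(\|\hat p\|_2^2+\|\hat p'\|_2^2+\delta^{-2}\|\hat\nu'\|_2^2+\|\hat\nu''\|_2^2\big)\lesssim\delta_1^2+\delta^{-3}n^{-1}+\delta^{-5}n^{-3/2},$$
with norms taken over $J_1$. Here we used (11) and $|\nu'|+|\nu_1'|\lesssim\delta\delta_1$.

Both variance bounds tend to zero as powers of $n$, since $\gamma<3/10$ and $\alpha>4/3$. In view of (10), we have estimated $N$ with mean squared error $o(1/n)$. ∎

### S4 Proofs of Theorem 2 and Proposition 1

If $\alpha\ge3/2$, then $\Theta$ is contained in the space with smoothness $1.4$ and a larger $M$, and $\mathcal T$ is unchanged. For the upper bounds on the risk and on the tangent space, we may therefore assume $\alpha<3/2$.

*Proof of Theorem 2.* We use the classical method of improving an estimator by subtracting estimators of zero. Let $\mathbb H$ be the space of functions in $L_2(P_{\theta_0})$ with conditional mean zero given $D$. Since the outcome has three values, each element of $\mathbb H$ equals $\dot l[\dot\eta]$ for some $\dot\eta$. As the design is known, every bounded function of $D$ represents zero. Representing functions can thus be centred so that they lie in $\mathbb H$.

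Lemma 4 with $\omega=(0,(X-E_\mu X)/\operatorname{Var}_\mu X)$ gives a function $\psi_0$ that represents $\beta$ and satisfies $\langle\psi_0,\dot l(c,f,h)\rangle=c$. If $\mathcal W\subset\mathbb H$ is a linear space of functions representing zero, then
$$\overline R\le\inf_{\psi\in\mathcal W}\|\psi_0-\psi\|^2=\sup_{0\ne\dot l\in\mathbb H,\ \dot l\perp\mathcal W}\frac{\langle\psi_0,\dot l\rangle^2}{\|\dot l\|^2}.\tag{12}$$

*Step 1: restrictions from the Cox form.* On $\{U\ge\epsilon\}$, the pairs (2) with integrable $f$ and $h$ form a closed subspace of $L_1(\mu)^2$. Indeed, under the normalization $\int h=0$, one recovers $c$, $f$ and $h$ by integrating out variables.

Let $\mathcal W_1$ be spanned by the $\psi_\omega$ for which $\omega$ is bounded, is supported in some $\{U\ge\epsilon\}$, and annihilates this subspace. These functions represent zero. If $\dot l[\dot\eta]\perp\mathcal W_1$, the Hahn–Banach theorem shows that $\dot\eta$ has the form (2) on each such set. By uniqueness it has this form everywhere, and (1) gives $h\in L_2$.

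The score $\dot l(0,f,0)$ is then square integrable, and it is a limit of such scores with smooth $f$. To see this, first truncate $f$ and use dominated convergence in (1). Then approximate the truncation boundedly and almost everywhere by smooth functions, using $E(V-U)^{-1}<\infty$. Now (12) gives $\overline R\le1/I(L_2)$.

*Step 2: restrictions from the composition.* Assume (A4). Let $\mathcal W_2$ be spanned by the centred differences $\psi_{\kappa,w,J}-\psi_{\kappa,w,J'}$. When $r=4$, include also the differences obtained by exchanging the roles of $(a,x)$ and $(b,y)$. For $\alpha>\alpha_*$ all these functions represent zero, by Lemma 5. We claim that, whatever the value of $\alpha$,
$$\dot l(c,f,h)\perp\mathcal W_2\quad\Longrightarrow\quad h\in\mathcal T.\tag{13}$$

Put $\dot B_\kappa(x)=E_\mu\{\kappa(Z'')G'(\eta_2)\dot\eta_2\mid Z'=x\}$ and $\dot A=\dot B_1$, with all quantities evaluated at $\theta_0$. In the coordinates $(s,x_2)=(A_0(x),x_2)$,
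$$\langle\psi_{\kappa,w,J},\dot l\rangle=\int w\;\overline{\dot B_\kappa-\phi_0'\dot A}\;ds .\tag{14}$$
By assumption the right side does not depend on $J$. Varying $w$, and letting the rectangles range over those with rational endpoints, shows that $\dot B_\kappa-\phi_0'\dot A$ is almost everywhere a function of $a_0(x)$.

Set $u=\dot A/\Phi_1'(a_0)$, which is square integrable. Since $\phi_0'(A_0)=\Phi_\kappa'(a_0)/\Phi_1'(a_0)$,
$$\dot B_\kappa-\phi_0'\dot A=\int\kappa(y)\,\Gamma'(g_0)\,(h-\partial_1F_0\,u)\,dy+\text{a function of }a_0(x).$$
Let $\kappa$ run through an orthonormal basis of bounded functions. As $\Gamma'(g_0)$ is a positive function of $(a_0(x),y)$, it follows that $h-\partial_1F_0\,u$ is a function of $(a_0(x),y)$. For $r=3$ this proves (13), since $b_0$ is injective.

For $r=4$, the symmetric argument gives $v\in L_2$ such that $h-\partial_2F_0\,v$ is a function of $(x,b_0(y))$. Then $h-\partial_1F_0\,u-\partial_2F_0\,v$ is a function both of $(a_0(x),y)$ and of $(x,b_0(y))$. Because $x$ and $y$ are independent under Lebesgue measure, it is a function of $(a_0(x),b_0(y))$. This proves (13).

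For $\alpha>\alpha_*$, (12) with $\mathcal W=\mathcal W_1+\mathcal W_2$ now gives $\overline R\le1/I(\mathcal T)$.

*Step 3: the reverse inequality.* For smooth $f,k,u,v$, the path
$$(\beta_0+tc,\ \Lambda_0e^{tf},\ F_0+tk,\ a_0+tu,\ b_0+tv)\tag{15}$$
stays in $\Theta$ for small $|t|$ and has continuous Fisher information. Its score at zero is $\dot l(c,f,h)$ with $h=k(a_0,b_0)+\partial_1F_0\,u+\partial_2F_0\,v$. The van Trees inequality along these paths, with $c=1$, gives $\underline R\ge1/I(\mathcal T)$. ∎

*Proof of Proposition 1.* The paths (15) give one inclusion. Conversely, let $\theta_t$ be any path in $\Theta$ that is differentiable in quadratic mean at $\theta_0$, with score $\dot l[\dot\eta]$. The conditional probabilities $G(\eta_k)$ are then differentiable in $L_2$. Differentiating $\Psi_\omega$ shows that the score is orthogonal to $\mathcal W_1$, and that $\beta_t$ has derivative $\langle\psi_0,\dot l\rangle$.

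The functions $A_t$ and $B_t$ are differentiable in $L_2$ and bounded in $C^\alpha$, so they converge in $C^1$. Apply (9) in the coordinates $(A_0,x_2)$, with $e=A_t-A_0$:
$$\int w\phi_t=\int w\phi_0+t\int w\;\overline{\dot B_\kappa-\phi_0'\dot A}+o(t).$$
The left side does not depend on $J$. By (14), and the symmetric argument when $r=4$, the score is orthogonal to $\mathcal W_2$. Step 1 above and (13) place it in the stated space. The variance bound is therefore $\sup c^2/\|\dot l(c,f,h)\|^2=1/I(\mathcal T)$. ∎

### S5 Proof of Theorem 3

The indicator $1_{\mathcal E}$ is a function of $(x,b_0(y))$, so it belongs to $\mathcal T^+$. By (1),
$$I(\mathcal T^+)\le E\,\dot l(1,0,-1_{\mathcal E})^2\lesssim E\{X-1_{\mathcal E}(Z)\}^2\le\epsilon .$$

For $\theta$ near $\theta_0$, put $\omega_\theta=\{\chi,a\}(x)\,\kappa_0(y)/\partial_1F(a,b)$. By (A4) this function is bounded and depends continuously on $\theta$. Integration by parts gives $\int\{\chi,a\}\varphi(a)\,dx=0$ for every continuous $\varphi$. Also $\int\kappa_0=0$. Hence $\omega_\theta$ is orthogonal to the space $\mathcal T$ computed at $\theta$, which includes the constants.

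For every $h$ in that space, (1) and the Cauchy–Schwarz inequality give
$$E_\theta\dot l(1,f,h)^2\gtrsim E\{X+f(V)+h(Z)\}^2\ge\frac{(\int\omega_\theta\pi)^2}{\int\omega_\theta^2}.$$
The set $\mathcal E$ has positive measure, and $\omega_{\theta_0}$ has a constant nonzero sign on it. So the right side stays bounded away from zero as $\epsilon\to0$ and $\theta\to\theta_0$. The constants in (1) do not depend on $\epsilon$. This proves $I_\theta\ge C\,I(\mathcal T^+)$, and Theorem 1 gives the bound on $\underline R$.

Finally, choose $R_0$ strictly between $1/\{C\,I(\mathcal T^+)\}$ and $1/I(\mathcal T^+)$. The stated convergence in law would make the limiting truncated risk at most $1/I_\theta<R_0$ at every $\theta$ near $\theta_0$ that satisfies (A2). This contradicts the second part of Theorem 1. ∎
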